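# Integral representation of functionals of càdlàg processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which functionals of adapted càdlàg processes are integral functionals of the process and its left limits. For proper lower semicontinuous functionals that are bounded from below or have a convex domain, one identity is necessary and sufficient: exchanging two processes at a stopping time leaves the sum of their values unchanged. The identity suffices for all proper lower semicontinuous functionals if and only if the filtration has no atoms at positive times. No convexity of the functional, growth condition or reference measure is assumed. As applications, we characterize state constraints, costs of singular control and self-financing cones.

## 1 Introduction

Let $(\Omega,\mathcal F,(\mathcal F_t),P)$ be a filtered probability space under the usual hypotheses, and let $\mathcal D$ be a linear space of adapted $\mathbb R^d$-valued càdlàg processes on $[0,T]$. Perkkiö and Treviño-Aguilar [14] computed conjugates and subdifferentials of convex functionals of the forms
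$$
E\int_{[0,T]} h(y)\,d\mu+\delta_{\mathcal D(S)}(y) \tag{1}
$$
and
$$
E\left[\int_{[0,T]} h(y)\,d\mu+\int_{(0,T]}\tilde h(y_-)\,d\tilde\mu\right]+\delta_{\mathcal D(S)}(y)+\delta_{\mathcal D_l(\tilde S)}(y_-). \tag{2}
$$
Here the normal integrand $h$ and the random measure $\mu$ are optional, $\tilde h$ and $\tilde\mu$ are predictable, and $\tilde\mu$ is purely atomic. The last two terms vanish when, almost surely, $y_t\in S_t:=\operatorname{cl}\operatorname{dom}h_t$ and $y_{t-}\in\tilde S_t:=\operatorname{cl}\operatorname{dom}\tilde h_t$ for all $t$. Otherwise the value of (2) is $+\infty$. We call (2) an *integral functional*, whether or not the integrands are convex.

We ask which functionals $F$ on $\mathcal D$ can be written in this way. A proper integral functional is *additive* in the sense that
$$
F(y1_{[0,\tau)}+z1_{[\tau,T]})+F(z1_{[0,\tau)}+y1_{[\tau,T]})=F(y)+F(z) \tag{3}
$$
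for all $y,z\in\mathcal D$ and all stopping times $\tau$. Our main results, Theorems 15 and 16, settle the converse for proper functionals that are lower semicontinuous along dominated, almost surely uniformly convergent sequences. Additivity implies (2) whenever $F$ is bounded from below or has a convex domain. It implies (2) for every such $F$ exactly when $\mathcal F_t$ is atomless for all $t>0$. The unrestricted converse thus holds in the Brownian filtration and fails in the Poisson filtration. The measures, the integrands and the constraints are all constructed from $F$. Among functionals bounded from below, Theorem 17 singles out the class (1) by lower semicontinuity under pointwise convergence.

On decomposable spaces of measurable functions, representation theorems of this kind are due to Hiai and Umegaki [10], Hiai [9] and Buttazzo and Dal Maso [4]. There, the measure comes with the space, and functions can be pasted along all measurable sets. Neither is true of $\mathcal D$, where constraints must moreover hold at all times. For additive functionals and valuations on spaces of continuous functions, see Chacon and Friedman [5] and Tradacete and Villanueva [19, 20]. These works construct a control measure, but they treat finite continuous functionals. When $d=1$, the valuation identity $F(y\vee z)+F(y\wedge z)=F(y)+F(z)$ implies (3), so our results cover lower semicontinuous valuations on $\mathcal D$. For adapted càdlàg processes, the only earlier representations of the form (2) that we know of concern linear functionals; see [8, Chapter VII] and [13].

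In Section 2, we write (2) as a single integral over the product of $\Omega$ and the split interval. It is classical that càdlàg functions are the continuous functions on the split interval; see, e.g., [16]. Section 3 shows that every family of adapted càdlàg processes has a countable subfamily that is dense in it at all times simultaneously. Càdlàg Castaing representations of deterministic convex-valued mappings are characterized in [15].

Section 4 gives an interchange rule and a uniqueness theorem for nonconvex integrands. As in Michael's zero-dimensional selection theorem [12], sets that are both open and closed take the place of convexity. Section 5 attaches a family of measures to an additive functional and finds one measure dominating all of them. The main results are proved in Section 6, where we borrow from [10] the idea of recovering an integrand from its epigraph.

Section 7 treats variational limits, weakly lower semicontinuous functionals, singular control and currency markets. Deterministic functionals of measures are represented in [1, 2]. Our characterization of constraints, Corollary 18, has counterparts for measurable functions [10], for convex sets of continuous functions [3] and for stochastic integrands [6].

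## 2 Normal integrands on the split interval

This section fixes the setting and collects the measure theory that we use. We take $T<\infty$ and $\mathcal F_t=\mathcal F_T$ for $t>T$. The infinite horizon of [14], where paths have limits at infinity, reduces to this by a deterministic time change. Stopping times take values in $[0,\infty]$. Indistinguishable processes are identified, and "a.s.e." means outside an evanescent set.

We assume that $\mathcal D$ contains the bounded adapted càdlàg processes and is *solid*: an adapted càdlàg $y$ belongs to $\mathcal D$ if $|y|\le|z|$ for some $z\in\mathcal D$. A sequence $(y^\nu)$ is *dominated* if $|y^\nu|\le|z|$ for a single $z\in\mathcal D$. Fix a unit vector $e$. Since $|y|e\in\mathcal D$ for $y\in\mathcal D$, any finite sum of constants and processes $|y|$ can serve as such a bound.

A functional $F$ is *proper* if it never equals $-\infty$ and $\operatorname{dom}F:=\{F<\infty\}$ is nonempty. It has the *Fatou property* if
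$$F(y)\le\liminf_\nu F(y^\nu)$$
for every dominated sequence with $\sup_t|y^\nu_t-y_t|\to0$ almost surely. By dominated convergence, this follows from lower semicontinuity in any of the norms $(E\sup_t|y_t|^p)^{1/p}$, $p<\infty$, or in the weak topologies of [14]. The *pointwise Fatou property* is the same inequality for dominated sequences such that, almost surely, $y^\nu_t\to y_t$ for all $t$.

The *split interval* $\mathbb T$ consists of the points $t\in[0,T]$ and of symbols $t-$ for $t\in(0,T]$, ordered so that $s<t-<t$ whenever $s<t$. It is compact in the order topology. The intervals $[s,t-]$ and the set $\{T\}$ form a base, so a càdlàg function becomes continuous on $\mathbb T$ when its value at $t-$ is taken to be its left limit.

Let $\Xi:=\Omega\times\mathbb T$ and let $\pi$ be the projection onto $\Omega$. The set $\Xi$ is the disjoint union of $\Xi^+:=\Omega\times[0,T]$ and a copy $\Xi^-$ of $\Omega\times(0,T]$. Writing $B^\pm:=B\cap\Xi^\pm$, we define
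$$\mathcal A:=\{B\subset\Xi\mid B^+\text{ is optional and }B^-\text{ is predictable}\}.$$
Adapted càdlàg processes will be regarded as $\mathcal A$-measurable functions on $\Xi$. The sets whose indicators are such processes form an algebra $\mathcal E\subset\mathcal A$, and their $\omega$-sections are open and compact. For a stopping time $\tau$, the order interval $[\tau,T]$, empty on $\{\tau>T\}$, belongs to $\mathcal E$.

**Lemma 1.** *Given a real-valued adapted càdlàg $v$ and numbers $a<b$, there is $A\in\mathcal E$ with $\{v\le a\}\subset A\subset\{v<b\}$.*

*Proof.* Choose $a<a'<b'<b$, put $\tau_0=0$ and define
$$\sigma_n:=\inf\{t\in[\tau_{n-1},T]\mid v_t<a'\},\qquad \tau_n:=\inf\{t\in[\sigma_n,T]\mid v_t>b'\}.$$
On each path, only finitely many of these stopping times are finite, since $v$ is càdlàg. Thus $\sum_n1_{[\sigma_n,\tau_n)}$ is the indicator of some $A\in\mathcal E$. We have $v\le b'$ on $A^+$ and $v\ge a'$ on $\Xi^+\setminus A$. Both inequalities pass to left limits. ∎

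For a predictable time $\tau>0$, let $L_\tau:=\{(\omega,\tau(\omega)-)\mid\tau(\omega)\le T\}$. If $(\sigma_\nu)$ announces $\tau$, then
$$[\sigma_\nu,T]\setminus[\tau,T]\downarrow L_\tau. \tag{4}$$
Let $\mathbb M$ be the space of finite signed measures on $\mathcal A$ that vanish on evanescent sets and are carried by the union of $\Xi^+$ and countably many sets $L_\tau$. It is closed in total variation, and it contains every finite measure that is absolutely continuous with respect to one of its elements. By the theorem of Doléans [8, VI.65], the formula
$$\int f\,dm=E\left[\int f_t\,d\mu_t+\int f_{t-}\,d\tilde\mu_t\right]$$
identifies the nonnegative cone $\mathbb M_+$ with the pairs of integrable nonnegative random measures in which $\mu$ is optional and $\tilde\mu$ is predictable and purely atomic. The next lemma is proved in the appendix.

**Lemma 2.**

1. *Given $m\in\mathbb M_+$, $B\in\mathcal A$ and $\epsilon>0$, there is $A\in\mathcal E$ with $m(A\triangle B)<\epsilon$. In particular, equalities and inequalities between elements of $\mathbb M$ can be tested on $\mathcal E$.*
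2. *Let $\lambda:\mathcal E\to\mathbb R$ be bounded and finitely additive, with $\lambda(A_\nu)\to0$ whenever $P(\pi A_\nu)\to0$. Then $\lambda$ extends to an element of $\mathbb M$.*

A *normal integrand* is a function $g:\Xi\times\mathbb R^d\to\overline{\mathbb R}$ whose epigraph is a closed-valued $\mathcal A$-measurable mapping of $\xi\in\Xi$. This amounts to a pair $(h,\tilde h)$ of an optional and a predictable normal integrand. We use the following facts from [18, Chapter 14]. A closed-valued mapping is measurable exactly when its domain is measurable and it has a Castaing representation there, that is, it is the pointwise closure of a sequence of measurable functions. Countable intersections of such mappings are measurable, and so are level sets of normal integrands. Finally, for a finite measure $m$,
$$\inf_{w\text{ measurable}}\int g(w)\,dm=\int\inf_{x\in\mathbb R^d}g(x)\,dm \tag{5}$$
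provided the left side is not $+\infty$ [18, Theorem 14.60]. An integral over $\Xi$ is understood to be $+\infty$ when the positive part of its integrand is not integrable.

For $\Gamma:\Xi\rightrightarrows\mathbb R^d$, let $\mathcal D(\Gamma):=\{y\in\mathcal D\mid y\in\Gamma\text{ a.s.e.}\}$. The precise meaning of (2) is now
$$
I_{g,m}(y):=\begin{cases}\int g(y)\,dm&\text{if }y\in\mathcal D(\operatorname{cl}\operatorname{dom}g),\\ +\infty&\text{otherwise,}\end{cases}
$$
for a normal integrand $g$ and $m\in\mathbb M_+$. The form (1) is the case where $m(\Xi^-)=0$ and $g=0$ on $\Xi^-$.

## 3 Pasting of càdlàg processes

This section provides the approximations on which the later proofs rest. A *pasting* of $z^0,\dots,z^N\in\mathcal D$ is a process $\sum_n1_{A_n}z^n$, where $A_0,\dots,A_N\in\mathcal E$ partition $\Xi$. For two processes, we write
$$y\oplus_Az:=1_{A^c}y+1_Az.$$
Even when $\Omega$ is a single point, $\mathcal D$ is not separable under uniform convergence. The following Lindelöf property makes up for this.

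**Lemma 3.** *Every subfamily of $\mathcal E$ has a countable subfamily whose union contains each member of the family up to an evanescent set.*

*Proof.* We first observe that any family $(\eta_i)$ of extended real-valued random variables has a countable subfamily $(\eta_j)_{j\in J}$ such that, for each $i$, almost surely $\eta_j\ge\eta_i$ for some $j\in J$. Indeed, let $\eta$ be the essential supremum. Choose $J$ so that $\sup_J\eta_j=\eta$ and so that $\bigcup_J\{\eta_j=\eta\}$ is the essential union of all the events $\{\eta_i=\eta\}$. The first property takes care of $\{\eta_i<\eta\}$ and the second of $\{\eta_i=\eta\}$.

Let $Q:=(\mathbb Q\cap[0,T])\cup\{T\}$. For $A\in\mathcal E$ and $q\in Q$, define
$$
\begin{aligned}
\alpha_q(A)(\omega)&:=\inf\{t\in[0,q]\mid[t,q]\subset A(\omega)\},\\
\beta_q(A)(\omega)&:=\sup\{t\in(q,T]\mid[q,t-]\subset A(\omega)\},
\end{aligned}
$$
where $t$ is real, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. These are random variables, by right-continuity of $1_A$. They are attained when finite, since $A(\omega)$ is a finite union of basic sets. Moreover, $A(\omega)$ is the union over $q\in Q$ of the intervals $[\alpha_q(A),q]$ and $[q,\beta_q(A)-]$. It thus suffices to apply the observation to $-\alpha_q$ and to $\beta_q$ for each $q$, and to unite the resulting subfamilies. ∎

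**Theorem 4.** *Every nonempty $\mathcal K\subset\mathcal D$ contains a sequence $(y^n)_{n\ge0}$ such that $\mathcal K\subset\mathcal D(\Gamma^{\mathcal K})$, where*
$$\Gamma^{\mathcal K}(\xi):=\operatorname{cl}\{y^n(\xi)\mid n\ge0\}.$$

*Proof.* Let $O$ be a rational ball, that is, an open ball with rational center and radius. By Lemma 1, each set $\{y\in O\}$ is a countable union of elements of $\mathcal E$. Lemma 3 therefore gives countably many $y^n\in\mathcal K$ such that $\{y\in O\}\subset\bigcup_n\{y^n\in O\}$ a.s.e. for every $y\in\mathcal K$. Collecting these processes over all $O$ gives the sequence. ∎

We call $(y^n)$ a *generating sequence* of $\mathcal K$. Up to an evanescent set, $\Gamma^{\mathcal K}$ is the smallest closed-valued mapping of which all elements of $\mathcal K$ are selections, so it does not depend on the sequence. For a functional $F$, we abbreviate $\Gamma^F:=\Gamma^{\operatorname{dom}F}$.

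**Lemma 5.** *Let $(y^n)$ be a generating sequence of $\mathcal K$, let $y\in\mathcal D$ and put $\rho_k:=\min_{n\le k}|y^n-y|$. For each $k\ge1$, there is a pasting $w^k$ of $y^0,\dots,y^k$ with $|w^k-y|\le\rho_k+1/k$.*

*Any sequence $(z^k)$ in $\mathcal D$ with $|z^k-y|\le\rho_k+2/k$ is dominated. Almost surely, it converges to $y$ uniformly if $y\in\mathcal D(\Gamma^{\mathcal K})$, and pointwise on $[0,T]$ if $y\in\Gamma^{\mathcal K}$ a.s.e. on $\Xi^+$.*

*Proof.* For $n\le k$, Lemma 1 gives a set in $\mathcal E$ between $\{|y^n-y|=\rho_k\}$ and $\{|y^n-y|<\rho_k+1/k\}$. These sets cover $\Xi$, and making them disjoint defines $w^k$.

We have $|z^k|\le|y|+|y^0-y|+2$, and $\rho_k\downarrow0$ wherever $y\in\Gamma^{\mathcal K}$. On a path where this holds on all of $\mathbb T$, the convergence is uniform, by Dini's theorem. ∎

**Lemma 6.** *Let $y,z^0,\dots,z^N\in\mathcal D$ and $r\in(0,\infty]$. Let $B_0,\dots,B_N\in\mathcal A$ partition $\Xi$, with $|z^n-y|\le r$ on $B_n$ for $n\ge1$. Given $m\in\mathbb M_+$ and $\epsilon>0$, there is a partition $A_0,\dots,A_N\in\mathcal E$ that agrees with $(B_n)$ outside a set of $m$-measure less than $\epsilon$ and satisfies $|z^n-y|\le2r$ on $A_n$ for $n\ge1$.*

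*Proof.* For $n\ge1$, Lemma 2 gives $A_n'\in\mathcal E$ with $m(A_n'\triangle B_n)<\epsilon/N$. If $r<\infty$, we intersect $A_n'$ with a set in $\mathcal E$ lying between $\{|z^n-y|\le r\}$ and $\{|z^n-y|<2r\}$. This does not enlarge $A_n'\triangle B_n$. Let $A_n:=A_n'\setminus\bigcup_{1\le i<n}A_i'$ and let $A_0$ be the remainder. The two partitions agree outside $\bigcup_n(A_n'\triangle B_n)$. ∎

## 4 Nonconvex integral functionals

In this section, $I=I_{g,m}$ is an integral functional with nonempty domain. Note that $\operatorname{dom}I$ is closed under pasting. The first result is a theorem of Lusin type that respects both the constraints and the finiteness of $I$.

**Lemma 7.** *Let $w$ be an $\mathcal A$-measurable function such that $w\in\Gamma^I$ $m$-a.e. and $g(w)^+$ is integrable. For every $\epsilon>0$, there is $y\in\operatorname{dom}I$ with $m(y\ne w)<\epsilon$.*

*Proof.* Let $(y^n)$ be a generating sequence of $\operatorname{dom}I$. For each $k\ge1$, the sets $\{|y^n-w|\le2^{-k}\}$ cover almost all of $\Xi$. Using finitely many of them and Lemma 6 with $r=\infty$, we find a pasting $v^k\in\operatorname{dom}I$ with
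$$m(|v^k-w|>2^{-k})<\epsilon2^{-k}.$$
By the Borel–Cantelli lemma, $v^k\to w$ $m$-a.e. Lemma 1 gives $C_k\in\mathcal E$ with
$$\{|v^{k+1}-v^k|\le2^{1-k}\}\subset C_k\subset\{|v^{k+1}-v^k|<2^{2-k}\}.$$
The set $C:=\bigcap_kC_k$ contains $\bigcap_k\{|v^k-w|\le2^{-k}\}$, so $m(C^c)<\epsilon$. Choose increasing indices $n_k\ge k$ so large that $A_k:=C_1\cap\dots\cap C_{n_k}$ satisfies
$$\int_{A_k\setminus C}g(v^{k+1})^+dm\le2^{-k},$$
and define
$$y:=v^1+\sum_{k\ge1}1_{A_k}(v^{k+1}-v^k).$$
The $k$th term is bounded by $2^{2-k}$, so $y\in\mathcal D$. We have $y=v^1$ outside $A_1$, $y=v^{k+1}$ on $A_k\setminus A_{k+1}$, and $y=\lim v^k$ on $C$. Hence $y\in\mathcal D(\operatorname{cl}\operatorname{dom}g)$, $y=w$ a.e. on $C$, and
$$\int g(y)^+dm\le\int g(v^1)^+dm+1+\int g(w)^+dm<\infty.\qquad∎$$

The interchange rules of [14, Section 5] give conditions on convex data under which the pointwise infimum may be taken over $\mathbb R^d$. When it is taken over $\Gamma^I$, no conditions are needed.

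**Theorem 8.** *We have*
$$\inf_{y\in\mathcal D}I(y)=\int\inf_{x\in\Gamma^I}g(x)\,dm.$$

*Proof.* The inequality $\ge$ holds since $\operatorname{dom}I\subset\mathcal D(\Gamma^I)$. Let $\alpha\in\mathbb R$ exceed the right side. Applying (5) to the integrand with epigraph $\operatorname{epi}g\cap(\Gamma^I\times\mathbb R)$, we find a measurable $w$ with $w\in\Gamma^I$ a.e. and $\int g(w)\,dm<\alpha$. For large $j$, the same inequality holds for $g_j:=\max\{g,-j\}$.

Fix $\bar y\in\operatorname{dom}I$. By Lemma 7, there is $y\in\operatorname{dom}I$ for which $B:=\{y=w\}$ is so large that
$$\int_Bg_j(y)\,dm+\int_{B^c}g_j(\bar y)\,dm<\alpha.$$
Both $g_j(y)$ and $g_j(\bar y)$ are integrable, so Lemma 2 lets us replace $B$ by some $A\in\mathcal E$. Then $I(\bar y\oplus_Ay)<\alpha$. ∎

We call the representation $I=I_{g,m}$ *reduced* if $\operatorname{cl}\operatorname{dom}g=\Gamma^I$ a.s.e. Any two representations can be rewritten with a common measure. Indeed, if $m$ has density $\rho$ with respect to $m'$, we may replace $(g,m)$ by $(g',m')$, where $g'=\rho g$ on $\{\rho>0\}$ and $g'=\delta_{\operatorname{cl}\operatorname{dom}g}$ elsewhere. The next theorem thus says that reduced representations are essentially unique.

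**Theorem 9.** *Assume that $I=I_{g,m}=I_{g',m}$ is proper. There is an integrable $c$ with $\int c\,dm=0$ such that, for $m$-almost every $\xi$,*
$$g'(\xi,x)=g(\xi,x)+c(\xi)\quad\forall x\in\Gamma^I(\xi).$$

*Proof.* Fix $\bar y\in\operatorname{dom}I$ and let $c:=g'(\bar y)-g(\bar y)$. For $y\in\operatorname{dom}I$ and $A\in\mathcal E$, computing $I(\bar y\oplus_Ay)-I(\bar y)$ in both ways gives $\int_A[g'(y)-g(y)-c]\,dm=0$. Thus $g'(y)=g(y)+c$ a.e.

Let $(w,\alpha)$ be a measurable selection of $\operatorname{epi}g\cap(\Gamma^I\times\mathbb R)$. We apply Lemma 7 to the function that equals $w$ on $\{\alpha\le j\}$ and $\bar y$ elsewhere. As $j$ and $\epsilon$ are arbitrary, $g'(w)\le\alpha+c$ a.e. Letting $(w,\alpha)$ run through a Castaing representation and using the closedness of $\operatorname{epi}g'$, we get $g'\le g+c$ on $\Gamma^I$ a.e. The opposite inequality follows by symmetry. ∎

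## 5 Measures of an additive functional

We now start from an abstract functional and construct the measure of its representation. The following is in force throughout this section.

**Assumption 1.** The functional $F:\mathcal D\to\overline{\mathbb R}$ is proper, additive and has the Fatou property.

**Lemma 10.** *For all $y,z\in\mathcal D$ and $A\in\mathcal E$,*
$$F(y\oplus_Az)+F(z\oplus_Ay)=F(y)+F(z).$$
*In particular, $\operatorname{dom}F$ is closed under pasting.*

*Proof.* Let $\Phi(y,z):=F(y)+F(z)$ and $X_A(y,z):=(y\oplus_Az,z\oplus_Ay)$. Then $X_AX_B=X_{A\triangle B}$, and (3) says that $\Phi$ is invariant under each $X_{[\tau,T]}$.

Let $\tau_1,\tau_2,\dots$ be the successive jump times of $1_A$, where time $0$ counts as a jump if $1_A$ starts from $1$. Then $\Phi$ is invariant under $X_{A_n}$ for $A_n:=[\tau_1,T]\triangle\cdots\triangle[\tau_n,T]$. For each $\omega$, we have $A_n(\omega)=A(\omega)$ eventually, so the Fatou property gives $\Phi\circ X_A\le\Phi$. Since $X_A$ is an involution, equality holds. ∎

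For $y,z\in\operatorname{dom}F$, the cost of switching from $y$ to $z$ on $A\in\mathcal E$ is the real number
$$\lambda_{y,z}(A):=F(y\oplus_Az)-F(y).$$

**Lemma 11.** *For $x,y,z\in\operatorname{dom}F$, the function $\lambda_{y,z}$ is finitely additive and $\lambda_{x,z}=\lambda_{x,y}+\lambda_{y,z}$. Moreover, $\lambda_{y,z}(A_\nu)\to0$ whenever $P(\pi A_\nu)\to0$.*

*Proof.* For disjoint $A,B\in\mathcal E$, we have
$$X_A(y,\,y\oplus_{A\cup B}z)=(y\oplus_Az,\,y\oplus_Bz),\qquad X_A(x\oplus_Az,\,y)=(x\oplus_Ay,\,y\oplus_Az).$$
By Lemma 10, these give the first two claims. In particular, $\lambda_{z,y}=-\lambda_{y,z}$.

For the last claim, we may pass to subsequences and assume that $\sum P(\pi A_\nu)<\infty$. Almost surely, $A_\nu(\omega)$ is then eventually empty. The Fatou property gives $\liminf\lambda_{y,z}(A_\nu)\ge0$, and the same holds for $\lambda_{z,y}$. ∎

We call a proper functional $F$ *tame* if
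$$\inf_{A\in\mathcal E}F(y\oplus_Az)>-\infty\quad\forall y,z\in\operatorname{dom}F.$$
A real-valued finitely additive function that is bounded from below is bounded, as one sees by taking complements. Under Assumption 1, tameness thus means that every $\lambda_{y,z}$ is bounded.

**Theorem 12.** *Each of the following conditions implies that $F$ is tame:*

1. *$F$ is bounded from below,*
2. *$\operatorname{dom}F$ is convex,*
3. *$\mathcal F_t$ is atomless for every $t\in(0,T]$.*

*Proof.* The first case is clear. For the others, fix $y,z\in\operatorname{dom}F$.

Assume 2 and let $y^s:=(1-s)y+sz$. Every $s\in[0,1]$ has a neighborhood on which $\lambda_{y^s,y^r}\ge-1$ for all $r$. Otherwise, a sequence $y^s\oplus_{A_\nu}y^{r_\nu}$ with $r_\nu\to s$ would violate the Fatou property at $y^s$. By Lemma 11, the set of $s$ for which $\lambda_{y,y^s}$ is bounded is therefore open and closed in $[0,1]$. It contains $0$, so it contains $1$.

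Assume 3 and write $\lambda:=\lambda_{y,z}$. By Lemma 11, there is an integer $k$ such that $|\lambda(A)|\le1$ whenever $P(\pi A)\le1/k$. Consider first an $A\in\mathcal E$ whose indicator almost surely vanishes at time $0$. Then
$$\tau:=T\wedge\inf\{t\mid(1_A)_t=1\}$$
is almost surely positive and $A\subset[\tau,T]$. The $\sigma$-algebra $\mathcal F_\tau$ is atomless. Indeed, on an atom, $\tau$ would equal a constant $t>0$, and $\mathcal F_\tau$ and $\mathcal F_t$ have the same trace on $\{\tau=t\}$. We can thus partition $\Omega$ into $H_1,\dots,H_k\in\mathcal F_\tau$ of probability $1/k$. The sets $A\cap(H_i\times\mathbb T)$ belong to $\mathcal E$, so $|\lambda(A)|\le k$.

Now fix a finite partition of $\Omega$ into sets $H\in\mathcal F_0$, each of which is an atom of $\mathcal F_0$ or has probability at most $1/k$. Let $A\in\mathcal E$ be arbitrary and $\hat H:=H\times\mathbb T$. If $P(H)\le1/k$, then $|\lambda(A\cap\hat H)|\le1$. If $H$ is an atom, the previous paragraph applies to $A\cap\hat H$ or to $A^c\cap\hat H$, so $|\lambda(A\cap\hat H)|\le k+|\lambda(\hat H)|$. Summing over $H$ bounds $|\lambda(A)|$ independently of $A$. ∎

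For the rest of the section, $F$ is tame. By Lemmas 2 and 11, each $\lambda_{y,z}$ extends uniquely to an element of $\mathbb M$. Let $\kappa\in\mathbb M_+$ be the image of $P$ under $\omega\mapsto(\omega,0)$, fix $\bar y\in\operatorname{dom}F$ and define
$$\lambda_y:=\lambda_{\bar y,y}+F(\bar y)\kappa,\qquad y\in\operatorname{dom}F.$$
Then $\lambda_y(\Xi)=F(y)$.

**Lemma 13.** *For a pasting $z=\sum1_{A_n}z^n$ of elements of $\operatorname{dom}F$, we have $\lambda_z=\sum1_{A_n}\lambda_{z^n}$. If $y$, $z^n$, $B_n$ and $r$ are as in Lemma 6 with $z^n\in\operatorname{dom}F$, then, for every $\epsilon>0$, there is $z\in\operatorname{dom}F$ with*
$$|z-y|\le\max\{|z^0-y|,2r\}\quad\text{and}\quad F(z)\le\sum_{n=0}^N\lambda_{z^n}(B_n)+\epsilon.$$

*Proof.* The measure $\lambda_z-\lambda_{z^n}=\lambda_{z^n,z}$ vanishes on every subset of $A_n$ in $\mathcal E$, so the first claim follows from Lemma 2. For the second, we paste along the partition that Lemma 6 gives for $m=\sum|\lambda_{z^n}|$. ∎

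Lower semicontinuity compares $\lambda_y$ with the measures of nearby processes in one direction only. For this reason, the two signs need separate arguments in the next proof.

**Theorem 14.** *There is $m\in\mathbb M_+$ such that $\lambda_y\ll m$ for every $y\in\operatorname{dom}F$.*

*Proof.* By the Fatou property, $\operatorname{dom}F$ is the union of the sets
$$\mathcal K_j:=\{y\in\operatorname{dom}F\mid F(z)\ge F(y)-1\text{ whenever }|z-y|\le2/j\},\qquad j\ge1.$$
We claim that, for $y\in\mathcal K_j$, there is $m_{y,j}\in\mathbb M_+$ with
$$1_{\{|z-y|\le1/j\}}(\lambda_y-\lambda_z)\le m_{y,j}\quad\forall z\in\operatorname{dom}F. \tag{6}$$
The lattice supremum of zero and finitely many of the measures on the left has the form
$$\gamma=\sum_{n=1}^N1_{B_n}(\lambda_y-\lambda_{z^n})$$
with disjoint $B_n\subset\{|z^n-y|\le1/j\}$. Lemma 13 with $z^0=y$ gives a $z$ with $|z-y|\le2/j$ and $F(z)\le F(y)-\gamma(\Xi)+\epsilon$. Hence $\gamma(\Xi)\le1$. The measures $\gamma$ form an upward directed family. Take an increasing sequence of them whose masses tend to the supremum of all the masses. Its limit dominates the whole family, which proves the claim.

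Let $(y^n)$ enumerate generating sequences of all the nonempty $\mathcal K_j$. It is then a generating sequence of $\operatorname{dom}F$. Let $m$ be a convergent sum, with positive weights, of all the $|\lambda_{y^n}|$ and of all the $m_{y^n,j}$ with $y^n\in\mathcal K_j$. Fix $B\in\mathcal A$ with $m(B)=0$ and $y\in\mathcal K_j$.

Up to an evanescent set, $B$ is covered by the sets $B\cap\{|y-y^n|\le1/j\}$ with $y^n\in\mathcal K_j$. On subsets of such a set, (6) gives $\lambda_y\ge\lambda_{y^n}-m_{y^n,j}=0$. Thus $\lambda_y(B)\ge0$.

For the other inequality, let $w^k$ be the pastings of Lemma 5. By Lemma 13, $\lambda_{w^k}(B)=0$. Choose $A_k\in\mathcal E$ with $(|\lambda_y|+|\lambda_{w^k}|)(A_k\triangle B)<1/k$. Then
$$F(y\oplus_{A_k}w^k)=F(y)-\lambda_y(A_k)+\lambda_{w^k}(A_k)\le F(y)-\lambda_y(B)+1/k.$$
By Lemma 5, the sequence $y\oplus_{A_k}w^k$ is dominated and almost surely converges uniformly to $y$. The Fatou property gives $\lambda_y(B)\le0$. ∎

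## 6 Representation of additive functionals

This section contains the answer to the question of the introduction. The first main result holds in every filtration.

**Theorem 15.** *A proper functional $F$ with the Fatou property is an integral functional if and only if it is additive and tame. It then has a reduced representation $F=I_{g,m}$ with $g>-\infty$.*

*If such an $F$ is convex, $g$ can be chosen convex a.s.e. More generally, let $\bar y\in\operatorname{dom}F$ and $A_1,A_2,\ldots\in\mathcal E$ be such that $F$ is midpoint convex on each of the sets $\{y\in\mathcal D\mid y=\bar y\text{ outside }A_i\}$. Then $g$ can be chosen convex a.s.e. on $\bigcup_iA_i$.*

*Proof.* Let $F=I_{g,m}$ be proper and $y,z\in\operatorname{dom}F$. Then $g(y)$ and $g(z)$ are integrable and
$$F(y\oplus_Az)=\int_{A^c}g(y)\,dm+\int_Ag(z)\,dm.$$
This gives tameness, and it gives (3) when the right side of (3) is finite. Since the exchange is an involution, (3) holds in general.

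Conversely, let $F$ be additive and tame. Take $m$ from Theorem 14 and let $f_y$ be a real-valued version of $d\lambda_y/dm$. For each rational ball $O$ and $c\in\mathbb Q$, choose countably many $y\in\operatorname{dom}F$ that realize the $m$-essential union of the sets
$$\{y\in O,\ f_y<c\},\qquad y\in\operatorname{dom}F.$$
Let $(y^n)$ enumerate all these processes together with a generating sequence of $\operatorname{dom}F$, and let $\Gamma:=\operatorname{cl}\{y^n\mid n\ge0\}$, which is a version of $\Gamma^F$. The formula
$$\operatorname{epi}g(\xi):=\operatorname{cl}\{(y^n(\xi),f_{y^n}(\xi)+c)\mid n\ge0,\ c\in\mathbb Q_+\}$$
defines a normal integrand with $\operatorname{cl}\operatorname{dom}g=\Gamma$. We show that $F$ equals $I:=I_{g,m}$.

Let $y\in\operatorname{dom}F$. For almost every $\xi$, and for all rational $O\ni y(\xi)$ and $c>f_y(\xi)$, there is an $n$ with $y^n(\xi)\in O$ and $f_{y^n}(\xi)<c$. Hence
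$$g(y)\le f_y\quad m\text{-a.e.} \tag{7}$$
Since also $y\in\mathcal D(\Gamma)$, we get $I\le F$.

Next, let $y\in\mathcal D$ and let $\phi$ be an integrable function with $g(y)<\phi$ a.e. Let $\rho_k$ and $w^k$ be as in Lemma 5. We claim that there are $z^k\in\operatorname{dom}F$ with
$$|z^k-y|\le\rho_k+2/k\quad\text{and}\quad F(z^k)\le\int\phi\,dm+2/k. \tag{8}$$
Fix $k$. By the definition of $g$, almost all of $\Xi$ is covered by disjoint measurable sets
$$B^n\subset\{|y^n-y|\le1/k,\ f_{y^n}\le\phi\},\qquad n\ge0.$$
Choose $N$ so large that $R:=\Xi\setminus\bigcup_{n\le N}B^n$ satisfies $\int_R|f_{w^k}-\phi|\,dm\le1/k$. We apply Lemma 13 with $r=\epsilon=1/k$, using $w^k$ on $R$ in the role of $z^0$ and $y^n$ on $B^n$. The resulting process satisfies the first inequality in (8), and its value is at most
$$\int_Rf_{w^k}\,dm+\sum_{n\le N}\int_{B^n}f_{y^n}\,dm+\frac1k\le\int\phi\,dm+\frac2k.$$
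This proves the claim.

If $I(y)<\infty$, then $y\in\mathcal D(\Gamma)$ and we may take $\phi=\max\{g(y),-j\}+1/j$. Lemma 5, (8) and the Fatou property give $F(y)\le\int\phi\,dm$. Letting $j\to\infty$, we get $F(y)\le I(y)$. Thus $F=I$, and the representation is reduced.

Replacing $g$ by $\delta_\Gamma$ on an $m$-null set affects neither of these conclusions. The set $B$ on which $g(\xi,\cdot)$ takes the value $-\infty$ is the domain of the closed-valued measurable mapping $\bigcap_j\{x\mid g(x)\le-j\}$. Let $w$ be a measurable selection of this mapping, extended by $y^0$ outside $B$. If $m(B)>0$, Lemma 7 gives a $y$ with $I(y)=-\infty$, which is impossible. So $m(B)=0$, and we may assume that $g>-\infty$.

It remains to prove the claim on convexity. We use the given $\bar y$ in the definition of the measures $\lambda_y$. Fix $A=A_i$ and two terms $y,z$ of the sequence $(y^n)$. For $B\in\mathcal E$ with $B\subset A$, midpoint convexity gives
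$$F\big(\bar y\oplus_B\tfrac{y+z}2\big)\le\tfrac12F(\bar y\oplus_By)+\tfrac12F(\bar y\oplus_Bz).$$
Hence $v:=\bar y\oplus_A\frac{y+z}2$ belongs to $\operatorname{dom}F$ and, by Lemma 2, $f_v\le\frac12(f_y+f_z)$ a.e. on $A$. By (7), the midpoint of $(y,f_y)$ and $(z,f_z)$ lies in $\operatorname{epi}g$ a.e. on $A$. There are countably many pairs $y,z$, so $\operatorname{epi}g$ is convex a.e. on $A$. Similarly, $v\in\mathcal D(\Gamma)$ shows that $\Gamma$ is convex a.s.e. on $A$. We finish by replacing $g$ with $\delta_\Gamma$ on the exceptional $m$-null set. ∎

By Theorem 12, tameness can be omitted from Theorem 15 for functionals that are convex, finite everywhere, or bounded from below. The second main result identifies the filtrations in which it can be omitted altogether.

**Theorem 16.** *The following are equivalent:*

1. *every proper additive functional on $\mathcal D$ with the Fatou property is an integral functional,*
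2. *$\mathcal F_t$ is atomless for every $t\in(0,T]$.*

*Proof.* Theorems 12 and 15 show that 2 implies 1. Conversely, let $H$ be an atom of $\mathcal F_t$ with $t\in(0,T]$. Almost surely on $H$, the restriction of any $y\in\mathcal D$ to $[0,t]$ equals a deterministic càdlàg function $y^H$. Define
$$
F(y):=\begin{cases}\sum_{s\in(0,t]\cap\mathbb Q}e\cdot(y^H_s-y^H_{s-})&\text{if }y\in\{0,e\}\text{ a.s.e.},\\ +\infty&\text{otherwise.}\end{cases}
$$
The sum has finitely many nonzero terms. An exchange preserves $y+z$ and maps $\operatorname{dom}F\times\operatorname{dom}F$ onto itself, so $F$ is additive. If $y^\nu\in\operatorname{dom}F$ almost surely converge uniformly to $y$, then $y\in\operatorname{dom}F$ and eventually $(y^\nu)^H=y^H$. Thus $F$ has the Fatou property.

Take $0<r_1<q_1<\dots<r_n<q_n<t$ with $r_i$ irrational and $q_i$ rational, and let $A:=\Omega\times\bigcup_i[r_i,q_i-]$. Then $F(0\oplus_Ae)=-n$. So $F$ is not tame and, by Theorem 15, not an integral functional. ∎

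For functionals bounded from below, the Fatou property is also necessary, and the mode of convergence separates the two classes of [14].

**Theorem 17.** *Let $F$ be proper and bounded from below. It has the form (2) if and only if it is additive and has the Fatou property. It has the form (1) if and only if it is additive and has the pointwise Fatou property.*

*Proof.* Let $F=I_{g,m}$. We saw above that $F$ is additive. By Theorem 8, $\inf_{\Gamma^F}g$ is an integrable lower bound of $g(y)$ for every $y\in\operatorname{dom}F$. The integrand is lower semicontinuous and the constraints are closed-valued, so Fatou's lemma gives the Fatou property. In the form (1), only values on $\Xi^+$ matter, so pointwise convergence is enough.

Sufficiency for (2) follows from Theorems 12 and 15. Assume now the pointwise Fatou property, let $y\in\operatorname{dom}F$ and let $A_\nu\downarrow L_\tau$ be the sets in (4). Then $\bar y\oplus_{A_\nu}y\to\bar y$ and $y\oplus_{A_\nu}\bar y\to y$ pointwise on $[0,T]$. Hence $\lambda_{\bar y,y}(L_\tau)$ and $\lambda_{y,\bar y}(L_\tau)$ are both nonnegative, so they vanish. Every $\mathcal A$-measurable subset of $L_\tau$ is again of the form $L_{\tau'}$, so $|\lambda_y|(\Xi^-)=0$.

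We may thus take $m(\Xi^-)=0$ in the proof of Theorem 15. Suppose that $g(y)^+$ is integrable and that $y\in\Gamma$ a.s.e. on $\Xi^+$. By Lemma 5, the processes in (8) converge to $y$ pointwise, so $F(y)\le\int g(y)\,dm$. The constraint on $\Xi^-$ can therefore be dropped, which gives the form (1). ∎

A set $\mathcal K\subset\mathcal D$ is *stable* if it contains $y1_{[0,\tau)}+z1_{[\tau,T]}$ for all $y,z\in\mathcal K$ and all stopping times $\tau$. Equivalently, $\delta_{\mathcal K}$ is additive.

**Corollary 18.** *A nonempty $\mathcal K\subset\mathcal D$ has the form*
$$\mathcal K=\{y\in\mathcal D\mid y\in S,\ y_-\in\tilde S\ \text{a.s.e.}\}$$
*for closed-valued mappings $S$ and $\tilde S$ if and only if it is stable and closed under dominated, almost surely uniform convergence. In this case $\mathcal K=\mathcal D(\Gamma^{\mathcal K})$, so $S$ can be chosen optional and $\tilde S$ predictable.*

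*Proof.* Necessity is clear. Conversely, $\mathcal K$ is closed under pasting, by Lemma 10. By Lemma 5, every $y\in\mathcal D(\Gamma^{\mathcal K})$ is a limit of a dominated sequence of pastings $w^k\in\mathcal K$. ∎

No measurability of the original mappings is required in the corollary. We close the section by showing that it is not enough to test (3) at predictable times.

**Example 1.** Let $\sigma$ be a totally inaccessible stopping time with $P(\sigma\le T)>0$, and let
$$F(y):=E\big[1_{\{\sigma\le T\}}(1\wedge|y_\sigma-y_{\sigma-}|)\big].$$
This functional is bounded and has the Fatou property. It satisfies (3) for predictable $\tau$, since $P(\tau=\sigma\le T)=0$. It violates (3) for $y=0$, $z=e$ and $\tau=\sigma$, so it is not an integral functional.

## 7 Applications

The identity (3) survives limits and conjugation, and this section draws some consequences. Recall that $F^\nu$ *epi-converge* (or $\Gamma$-converge) to $F$ on a metric space if $F(y)\le\liminf F^\nu(y^\nu)$ whenever $y^\nu\to y$, and every $y$ is the limit of a sequence with $F^\nu(y^\nu)\to F(y)$.

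**Example 2 (Variational limits).** Equip $\mathcal D$ with the metric $E[1\wedge\sup_t|y_t-z_t|]$. Every proper epi-limit of nonnegative additive functionals has the form (2). This covers limits of nonnegative integral functionals with varying measures and constraints, as well as lower semicontinuous hulls. The class (1) is not closed under such limits.

*Proof.* An epi-limit $F$ is lower semicontinuous, so it has the Fatou property. Take sequences along which $F(y)$ and $F(z)$ are attained in the limit, and exchange them at $\tau$. This gives $\le$ in (3), and equality follows since the exchange is an involution. Theorem 17 now applies.

The functionals $\nu E\int_{T-1/\nu}^T(1\wedge|y_t|)\,dt$ are 1-Lipschitz, so they epi-converge to their pointwise limit $E[1\wedge|y_{T-}|]$. The limit violates the pointwise Fatou property along $e-e1_{[T-1/\nu,T)}$. ∎

From now on, $\hat{\mathcal M}$ is a linear subspace of $\mathbb M^d$ such that $\int|y|\,d|\theta|<\infty$ and $1_A\theta\in\hat{\mathcal M}$ for all $y\in\mathcal D$, $\theta\in\hat{\mathcal M}$ and $A\in\mathcal E$. Its elements are pairs $\theta=(u,\tilde u)$ of random measures, and
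$$\langle y,\theta\rangle:=\int y\,d\theta=E\left[\int y\,du+\int y_-\,d\tilde u\right].$$
The dual pairs $(\mathcal D^p,\hat{\mathcal M}^q)$ of [14, Example 1] are of this kind. Both spaces carry the weak topologies of the pairing.

**Example 3 (Automatic convexity).** Let $\mathcal F_t$ be atomless for all $t>0$. Every proper, additive and weakly lower semicontinuous $F$ has the form (2) with $h_t$ and $\tilde h_t$ convex for $t>0$ a.s.e.

*Proof.* We use the classical oscillation argument. Fix $t\in(0,T]$ and independent events $H_\nu\in\mathcal F_t$ of probability $1/2$. The variables $1_{H_\nu}-1/2$ are bounded and orthogonal, so $E[1_{H_\nu}Z]\to E[Z]/2$ for every integrable $Z$.

If $y=z$ on $[0,t)$ and $A_\nu:=H_\nu\times[t,T]$, then both $y\oplus_{A_\nu}z$ and $z\oplus_{A_\nu}y$ converge weakly to $(y+z)/2$. Lemma 10 gives $2F(\frac{y+z}2)\le F(y)+F(z)$. The claim follows from Theorems 12 and 15 with $A_i=\Omega\times[T/i,T]$. ∎

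The next example is a converse to the conjugate formula of [14]. For a proper convex normal integrand $g$ with conjugate $g^*$, and for $m\in\mathbb M_+$, let
$$J_{g,m}(\theta):=\int g^*\Big(\frac{d\theta^a}{dm}\Big)dm+\int(g^*)^\infty\Big(\frac{d\theta^s}{d|\theta^s|}\Big)d|\theta^s|.$$
Here $\theta=\theta^a+\theta^s$ is the Lebesgue decomposition with respect to $m$, and the sum is read as one integral against $m+|\theta^s|$. The recession function $(g^*)^\infty$ is the support function of $\operatorname{dom}g$ [17, Theorem 13.3]. In the notation of [14], this functional is $E[J_{h^*}(u)+J_{\tilde h^*}(\tilde u)]$.

**Example 4 (Costs of singular control).** A proper lower semicontinuous convex $\Psi$ on $\hat{\mathcal M}$ equals some $J_{g,m}$ if and only if
$$\Psi(\theta\oplus_A\theta')+\Psi(\theta'\oplus_A\theta)=\Psi(\theta)+\Psi(\theta') \tag{9}$$
for all $\theta,\theta'\in\hat{\mathcal M}$ and all $A=[\tau,T]$, where $\theta\oplus_A\theta':=1_{A^c}\theta+1_A\theta'$.

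*Proof.* Necessity is proved as in Theorem 15. Assume (9) and let $F:=\Psi^*$. Then
$$F(y)+F(z)=\sup_{\theta,\theta'}\{\langle y,\theta\rangle+\langle z,\theta'\rangle-\Psi(\theta)-\Psi(\theta')\}.$$
The expression in braces is unchanged when both pairs are exchanged on $A$, so $F$ is additive. It is also proper, convex and weakly lower semicontinuous. By Theorems 12 and 15, it has a reduced representation $I_{g,m}$ with $g$ proper and convex.

Given $\theta$, let $m':=m+|\theta^s|$ and $p:=d\theta/dm'$, and choose $B\in\mathcal A$ with $m(B^c)=|\theta^s|(B)=0$. Then $F-\langle\cdot,\theta\rangle=I_{g',m'}$, where
$$g'(x):=\begin{cases}g(x)-p\cdot x&\text{on }B,\\ \delta_{\Gamma^F}(x)-p\cdot x&\text{on }B^c.\end{cases}$$
This representation is reduced, so Theorem 8 gives $F^*(\theta)=J_{g,m}(\theta)$. By the biconjugate theorem, $\Psi=F^*$. ∎

In the currency market model of [11] and [14, Section 8], the self-financing strategies are defined by given cone-valued processes. The last example derives such processes from the set of strategies.

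**Example 5 (Currency markets).** Let $\mathcal C\subset\hat{\mathcal M}$ be a nonempty closed convex cone. There are closed convex cone-valued mappings $G$ optional and $\tilde G$ predictable with
$$\mathcal C=\Big\{(u,\tilde u)\in\hat{\mathcal M}\ \Big|\ \text{a.s., }\ \frac{du}{d|u|}\in G\ \ |u|\text{-a.e.},\ \ \frac{d\tilde u}{d|\tilde u|}\in\tilde G\ \ |\tilde u|\text{-a.e.}\Big\}$$
if and only if strategies can be started and stopped at stopping times, that is, $1_A\theta$ and $1_{A^c}\theta$ belong to $\mathcal C$ for all $\theta\in\mathcal C$ and $A=[\tau,T]$.

The mappings can then be chosen so that, a.s.e.,
$$\bigcap_{\epsilon>0}\operatorname{cl}\operatorname{cone}\bigcup_{r\in[t,t+\epsilon)}G_r=G_t\qquad\text{and}\qquad\bigcap_{\epsilon>0}\operatorname{cl}\operatorname{cone}\bigcup_{r\in[t-\epsilon,t)}G_r\subset\tilde G_t,$$
the first wherever $G_t$ contains no line and the second wherever $\tilde G_t$ contains no line. Here $r$ is restricted to $[0,T]$. The first relation is one of the regularity hypotheses of the Campi–Schachermayer model as stated in [14, Section 8].

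*Proof.* Necessity is clear. Conversely, $\delta_{\mathcal C}$ satisfies (9), so the polar cone $\mathcal K$ of $\mathcal C$ is stable, as in the previous proof. By Corollary 18, $\mathcal K=\mathcal D(\Gamma)$ with $\Gamma=\Gamma^{\mathcal K}$. Nonnegative rational combinations of a generating sequence $(y^n)$ belong to $\mathcal K$, so $\Gamma$ is a.s.e. a convex cone. Let $S$ and $\tilde S$ be its restrictions to $\Xi^+$ and $\Xi^-$, and let $G$ and $\tilde G$ be their pointwise polars. The computation in Example 4, with $g=\delta_\Gamma$ and $m=0$, gives the formula for $\mathcal C$.

If $G_t$ contains no line, then $S_t$ is the closure of its interior. Any $x\in\operatorname{int}S_t$ is interior to the convex hull of finitely many $y^n_t$. By right-continuity, $x\in S_r$ for all $r\ge t$ close to $t$. Every $v$ in the first intersection therefore satisfies $v\cdot x\le0$, whence $v\in G_t$. The opposite inclusion is trivial. The same argument with the left limits $y^n_{t-}$ gives the second relation. ∎

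## 8 Appendix

The second part of Lemma 2 is a version, for set functions, of the representation of linear forms in [8, Chapter VII]. We give a direct proof. It uses the fact that a predictable set covered by countably many graphs of stopping times is a countable union of graphs of predictable times [7, IV.88].

*Proof of Lemma 2.* Let $\mathcal G:=\sigma(\mathcal E)\subset\mathcal A$. We record three properties of $\mathcal G$.

(a) Every optional set is $C^+$ for some $C\in\mathcal G$, since the intervals $[\tau,T]$ generate the optional $\sigma$-algebra.

(b) For $C\in\mathcal G$, the sets $C^+$ and $C^-$, viewed in $\Omega\times[0,T]$, differ only within countably many graphs of stopping times. Indeed, the sets with this property form a $\sigma$-algebra containing $\mathcal E$.

(c) If $L$ is a countable union of sets $L_\tau$, then so is every $\mathcal A$-measurable subset of $L$. By (4), all these sets belong to $\mathcal G$.

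Given such an $L$ and $B\in\mathcal A$, choose $C\in\mathcal G$ with $C^+=B^+$. Then
$$B':=(C\setminus L)\cup(B\cap L)$$
belongs to $\mathcal G$ and agrees with $B$ on $\Xi^+\cup L$. If $m$ is carried by $\Xi^+\cup L$, then $m(B\triangle B')=0$. An algebra is dense, for any finite measure, in the $\sigma$-algebra that it generates. This proves the first part.

Let $\lambda$ be as in the second part. If $A_\nu\in\mathcal E$ decrease to the empty set, then so do the $\pi A_\nu$, because the sections are compact. Thus $\lambda$ is countably additive on $\mathcal E$. Being bounded, it extends to a finite signed measure on $\mathcal G$. For a $P$-null set $N$, it vanishes on all subsets of $N\times\mathbb T$ in $\mathcal E$, so $|\lambda|(N\times\mathbb T)=0$.

Among the countable unions of sets $L_\tau$, choose $L$ of maximal $|\lambda|$-measure. If $C\in\mathcal G$ does not meet $\Xi^+\cup L$, then, by (b), it is itself such a union, so $|\lambda|(C)=0$ by maximality. Hence $\lambda(B')$ is the same for all $B'\in\mathcal G$ that agree with a given $B\in\mathcal A$ on $\Xi^+\cup L$. Setting $\lambda(B):=\lambda(B')$ gives a countably additive extension to $\mathcal A$. It is carried by $\Xi^+\cup L$ and vanishes on evanescent sets, so it belongs to $\mathbb M$. ∎
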